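\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Sharp Rate\\ for Gaussian Sketched Motzkin's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian sketched Motzkin method solves a linear system by repeatedly forming $s$ random combinations of the equations and projecting onto the most violated one. Rebrova and Needell stated that, for every matrix of full column rank, this improves the randomized Kaczmarz rate by a factor of order $\log s$. We show that this statement is false in general, and we give a short elementary proof of the correct one: the factor is of order $\min\{\log s, r\}$, where $r$ is the stable rank of the matrix. This gives the stated rate whenever $\log s = O(r)$, and it is optimal up to a constant for every matrix with $r \ge 5$. The same argument shows that the restriction by the stable rank disappears if the sketched rows are normalized before they are compared.
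\end{abstract}

\section{Introduction}
Consider a consistent system of linear equations
\begin{equation}\label{system}
Ax = b,
\end{equation}
where $A$ is an $m \times n$ matrix of full column rank, and let $x_*$ be its solution. We write $\|A\|$, $\|A\|_F$ and $\sigma_{\min}(A)$ for the operator norm, the Frobenius norm and the smallest singular value of $A$. The \emph{scaled condition number} and the \emph{stable rank} are
\[
\tilde\kappa(A) := \frac{\|A\|_F^2}{\sigma_{\min}^2(A)}, \qquad r(A) := \frac{\|A\|_F^2}{\|A\|^2},
\]
so that $1 \le r(A) \le n \le \tilde\kappa(A)$. Logarithms are natural.

A step of a Kaczmarz-type method picks an equation $\langle a, x\rangle = \beta$ satisfied by $x_*$ and projects onto it:
\begin{equation}\label{iter}
x_{k+1} = x_k + \frac{\beta - \langle a, x_k\rangle}{\|a\|_2^2}\, a.
\end{equation}
Strohmer and Vershynin \cite{SV} proved that sampling the equations of \eqref{system} in proportion to their squared row norms gives
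\[
\E\|x_k - x_*\|_2^2 \le \Big(1 - \frac{1}{\tilde\kappa(A)}\Big)^k \|x_0 - x_*\|_2^2 .
\]

Greedy selection goes back to Agmon \cite{Agm} and to Motzkin and Schoenberg \cite{MS}. One can take either the equation with the largest residual or the one whose hyperplane is farthest from $x_k$. The two rules can differ when the rows have unequal norms; see \cite{Nut, GMMN}. The gain from greedy selection was estimated in \cite{HN, HM} in terms of how unevenly the residual is spread over the equations.

In the sketch-and-project framework of Gower and Richt\'arik \cite{GR}, each step works with a system $S^TAx = S^Tb$, where $S$ is a random $m \times s$ matrix. Rebrova and Needell \cite{RN} took $S$ to be Gaussian and applied the largest residual rule to the sketched system. Their main theorem \cite[Theorem 2.1]{RN} asserts that, with an absolute constant $c > 0$ and for all $A$, $s$, $x_0$ and $k$,
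\begin{equation}\label{claimed}
\E\|x_k - x_*\|_2^2 \le \Big(1 - c\,\frac{\log s}{\tilde\kappa(A)}\Big)^k \|x_0 - x_*\|_2^2 .
\end{equation}

\emph{In this generality \eqref{claimed} is false, so we cannot prove it as stated.} One obstruction is evident: for $k = 1$ and $\log s > \tilde\kappa(A)/c$, the right hand side is negative. But \eqref{claimed} also fails with $s \le n$ and with $\log s/\tilde\kappa(A)$ arbitrarily small (Section~\ref{examples}). The gap is in the proof of \cite[Proposition 2.4]{RN}, where the mean squared norm of the selected row of $S^TA$ is computed as if its index did not depend on $S$. In fact, selecting a large residual favors long rows; see \eqref{moments} below.

We prove \eqref{claimed} with $\log s$ replaced by $\min\{\log s, r(A)\}$, and we show that this loss is unavoidable. We are not aware of an earlier correction. The closest result we know is \cite[Theorem 2.3]{RNblock}, which gives a gain of order $\min\{s, r(A)\}$ when one projects onto all $s$ sketched equations at once. Its proof uses the inequalities of Chevet and Cram\'er.

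Our proof conditions on the sketched residuals. The selected index is then fixed, and the selected row is an ordinary Gaussian vector with explicit mean and covariance. No concentration or comparison inequality is needed, nor is the estimate for the expected maximum of Gaussians quoted in \cite{RN}.

The ingredients are not new. The Pythagorean identity and the bound $\E(X^2/Y) \ge (\E X)^2/\E Y$ are used in \cite{RN}. Splitting the best of several Gaussian vectors into an order statistic and an independent orthogonal part is standard in the theory of evolution strategies \cite{Bey, AAH}. Comparing the Gaussian measures of a square and a disc is classical; see \cite{Pol} for a sharper form.

\section{Methods and convergence rates}
At every step we draw a fresh $m \times s$ matrix $S$ with i.i.d.\ $N(0,1)$ entries. If $g_1, \dots, g_s$ are its columns, the sketched equations are
\[
\langle a_j, x\rangle = \langle g_j, b\rangle, \qquad a_j := A^Tg_j, \qquad j = 1, \dots, s.
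\]
Almost surely all $a_j$ are nonzero. With $e := x_k - x_*$, the $j$-th residual is $\langle a_j, e\rangle = \langle g_j, Ae\rangle$. By the Pythagorean theorem, the projection \eqref{iter} onto the $j$-th equation gives
\begin{equation}\label{pyth}
\|x_{k+1} - x_*\|_2^2 = \|e\|_2^2 - D_j, \qquad D_j := \frac{\langle a_j, e\rangle^2}{\|a_j\|_2^2}.
\end{equation}
The error never increases, so \eqref{claimed} is trivial for $s = 1$. We assume $s \ge 2$ from now on.

\subsection{Gaussian Sketched Motzkin (GSM)}
The GSM method of \cite{RN} projects onto the sketched equation with index
\begin{equation}\label{rule}
i = \argmax_{j} |\langle g_j, Ax_k - b\rangle| .
\end{equation}
Our main result is the corrected form of \eqref{claimed}.

\begin{theorem}\label{main}
Let $A$ have full column rank and let $Ax_* = b$. For every $x_0$ and every $k \ge 0$, the GSM iterates satisfy
\[
\E\|x_k - x_*\|_2^2 \le \Big(1 - \frac{\min\{\log s,\, r(A)\}}{6\,\tilde\kappa(A)}\Big)^k \|x_0 - x_*\|_2^2 .
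\]
\end{theorem}

There is a matching bound in the other direction.

\begin{theorem}\label{sharp}
Let $A$ be any matrix of full column rank with $r(A) \ge 5$, and let $Ax_* = b$. There is $x_0 \ne x_*$ such that, for every $s \ge 2$, the first GSM iterate satisfies
\[
\E\|x_1 - x_*\|_2^2 \ge \Big(1 - \frac{\min\{60\log s,\, 12\,r(A)\}}{\tilde\kappa(A)}\Big) \|x_0 - x_*\|_2^2 .
\]
\end{theorem}

\begin{remark}\label{range}
If $\log s \le K\, r(A)$ with $K \ge 1$, then Theorem~\ref{main} gives \eqref{claimed} with $c = 1/(6K)$. Conversely, if $r(A) \ge 5$ and \eqref{claimed} holds for all $x_0$ and $k$, then Theorem~\ref{sharp} forces $\log s \le (12/c)\, r(A)$. For these matrices, Theorem~\ref{main} therefore covers every pair $(A,s)$ for which \eqref{claimed} is true, up to the value of the absolute constant.
\end{remark}

\subsection{Normalized Gaussian Sketched Motzkin}
The \emph{normalized} GSM method divides each residual in \eqref{rule} by $\|a_j\|_2$. It thus maximizes $D_j$, which is the max-distance rule of \cite{Nut, GMMN} applied to the sketched system. Once $S^TA$ is formed, the normalization costs $O(sn)$ operations.

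\begin{theorem}\label{normalized}
Let $A$ have full column rank and let $Ax_* = b$. For every $x_0$ and every $k \ge 0$, the normalized GSM iterates satisfy
\[
\E\|x_k - x_*\|_2^2 \le \Big(1 - \frac{\min\{\log s,\, \tilde\kappa(A)\}}{6\,\tilde\kappa(A)}\Big)^k \|x_0 - x_*\|_2^2 .
\]
\end{theorem}

So this method satisfies \eqref{claimed} with $c = 1/6$ whenever $\log s \le \tilde\kappa(A)$, regardless of the stable rank. As noted after \eqref{claimed}, a condition $\log s = O(\tilde\kappa(A))$ is necessary for any method.

\subsection{Proof of the convergence rates}
Theorems~\ref{main} and~\ref{normalized} come from two choices of the vector $u$ in the following estimate.

\begin{proposition}\label{onestep}
Fix a nonzero $m \times n$ matrix $A$, a vector $e \in \R^n$ and a unit vector $u \in \R^m$. Let $D_j$ be as in \eqref{pyth} and let $i = \argmax_j |\langle g_j, u\rangle|$. Then
\[
\E D_i \ge \frac13 \cdot \frac{\langle u, Ae\rangle^2 \log s}{\|A\|_F^2 + \|A^Tu\|_2^2 \log s}.
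\]
\end{proposition}

\begin{proof}
Write $g_j = \xi_j u + h_j$ with $\xi_j := \langle g_j, u\rangle$. The $\xi_j$ are i.i.d.\ $N(0,1)$, and the vectors $h_j \sim N(0, I - uu^T)$ are independent of $\xi = (\xi_1, \dots, \xi_s)$. Conditioning on $\xi$ fixes $i$ and leaves $h_i \sim N(0, I - uu^T)$. Since $a_i = \xi_i A^Tu + A^Th_i$, we get
\begin{equation}\label{moments}
\E\big(\langle a_i, e\rangle \mid \xi\big) = \xi_i \langle u, Ae\rangle, \qquad
\E\big(\|a_i\|_2^2 \mid \xi\big) = \|A\|_F^2 + (\xi_i^2 - 1)\|A^Tu\|_2^2 .
\end{equation}
By the Cauchy--Schwarz inequality in the form $\E(X^2/Y) \ge (\E X)^2/\E Y$,
\[
\E(D_i \mid \xi) \ge \frac{\langle u, Ae\rangle^2\, \xi_i^2}{\|A\|_F^2 + \|A^Tu\|_2^2\, \xi_i^2}.
\]
The right hand side is nonnegative and nondecreasing in $\xi_i^2 = \max_j \xi_j^2$. So it suffices to check that $\xi_i^2 \ge \log s$ with probability at least $1/3$. Polar coordinates give $\Prob(\xi_1^2 + \xi_2^2 < 2t) = 1 - \exp(-t)$, and hence
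\begin{align*}
\Prob(\xi_i^2 < \log s) &= \Prob(\xi_1^2 < \log s,\ \xi_2^2 < \log s)^{s/2} \\
&\le \Prob(\xi_1^2 + \xi_2^2 < 2\log s)^{s/2} = (1 - 1/s)^{s/2} \le \exp(-1/2) < 2/3. \qedhere
\end{align*}
\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{main}.}
Condition on $x_k$. We may assume that $e = x_k - x_* \ne 0$, since the iteration does not move $x_*$. For $u = Ae/\|Ae\|_2$, the index in Proposition~\ref{onestep} is the one chosen by \eqref{rule}. We have $\langle u, Ae\rangle \ge \sigma_{\min}(A)\|e\|_2$ and $\|A^Tu\|_2 \le \|A\|$, so
\[
\frac{\E D_i}{\|e\|_2^2} \ge \frac{1}{3\,\tilde\kappa(A)} \cdot \frac{\log s}{1 + (\log s)/r(A)} \ge \frac{\min\{\log s,\, r(A)\}}{6\,\tilde\kappa(A)} .
\]
Substitute this into \eqref{pyth}, average over $x_k$, and use induction on $k$. \qed

\medskip
\noindent{\bfseries Proof of Theorem~\ref{normalized}.}
Again condition on $x_k$ and assume $e \ne 0$. Let $u$ be the unit vector in the direction of $A(A^TA)^{-1}e$, and put $\tau := \|A^Tu\|_2$. Then $A^Tu$ is a positive multiple of $e$, so $\langle u, Ae\rangle = \tau\|e\|_2$. Also $\tau \ge \sigma_{\min}(A)$, because $u$ lies in the range of $A$. The normalized method gains $\max_j D_j$, which is at least the $D_i$ of Proposition~\ref{onestep}. Therefore
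\[
\frac{\E \max_j D_j}{\|e\|_2^2} \ge \frac13 \cdot \frac{\log s}{\|A\|_F^2/\tau^2 + \log s} \ge \frac13 \cdot \frac{\log s}{\tilde\kappa(A) + \log s} \ge \frac{\min\{\log s,\, \tilde\kappa(A)\}}{6\,\tilde\kappa(A)},
\]
and we conclude as before. \qed

\begin{remark}
A step of the sparse GSM method of \cite{RN} is a GSM step for a block $A'$ of $s$ rows of $A$, chosen independently of the Gaussian entries. Suppose that all blocks in use have full column rank. Conditioning on the block shows that Theorem~\ref{main} holds for this method with the smallest value of $\min\{\log s, r(A')\}/\tilde\kappa(A')$ in place of the corresponding ratio for $A$. This corrects \cite[Theorem 2.2]{RN}.
\end{remark}

\section{Sharpness and counterexamples}\label{examples}
Nothing in this section is needed for the proofs above. Our initial error mixes the two extreme singular directions, as in the classical worst case for steepest descent (the equality case of the Kantorovich inequality).

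\medskip
\noindent{\bfseries Proof of Theorem~\ref{sharp}.}
Rescaling the system does not change the iterates, so let the singular values of $A$ be $1 = \sigma_1 \ge \dots \ge \sigma_n > 0$. Then $r := r(A) = \sum_l \sigma_l^2$ and $\sigma_n^2 = r/\tilde\kappa(A)$. Take orthonormal systems $(v_l)$ and $(w_l)$ with $Av_l = \sigma_l w_l$, and set
\[
x_0 := x_* + e, \qquad e := \sigma_n v_1 + v_n .
\]
Then $Ae = \sigma_n(w_1 + w_n)$. Since $\|e\|_2 \ge 1$, by \eqref{pyth} it is enough to prove that
\begin{equation}\label{goal}
\E D_i \le 12\,\sigma_n^2 \qquad\text{and}\qquad \E D_i \le 60\,\sigma_n^2\, \frac{\log s}{r}.
\end{equation}

Decompose $g_i = \xi_i u + h_i$ as in the proof of Proposition~\ref{onestep}, with $u = (w_1 + w_n)/\sqrt2$, and put $z_l := \langle g_i, w_l\rangle$. Then $z_1 + z_n = \sqrt2\,\xi_i$. The vectors $u,\ w_1 - w_n,\ w_2, \dots, w_{n-1}$ are mutually orthogonal, and $h_i \sim N(0, I - uu^T)$ is independent of $\xi$. Hence the variables
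\[
\xi_i, \qquad \eta := z_1 - z_n \sim N(0,2), \qquad z_2, \dots, z_{n-1} \sim N(0,1)
\]
are independent. Let $Q := \sum_{l=2}^{n-1} \sigma_l^2 z_l^2$. Since $(z_1 + z_n)^2 = (2z_1 - \eta)^2 \le 8z_1^2 + 2\eta^2$, we have
\begin{equation}\label{twobounds}
\frac{D_i}{\sigma_n^2} = \frac{(z_1 + z_n)^2}{z_1^2 + Q + \sigma_n^2 z_n^2} \le \min\Big\{8 + \frac{2\eta^2}{Q},\ \frac{2\xi_i^2}{Q}\Big\}.
\end{equation}
Bernoulli's inequality gives $1 + 2t\sigma_l^2 \ge (1 + 2t)^{\sigma_l^2}$ for $t \ge 0$, and $\sum_{l=2}^{n-1}\sigma_l^2 \ge r - 2$. Thus
\[
\E\frac1Q = \int_0^\infty \E \exp(-tQ)\,dt = \int_0^\infty \prod_{l=2}^{n-1} (1 + 2t\sigma_l^2)^{-1/2}\,dt \le \int_0^\infty (1 + 2t)^{-(r-2)/2}\,dt = \frac{1}{r - 4}.
\]
As $r \ge 5$, this is at most $5/r \le 1$. The first bound in \eqref{twobounds} now yields $\E D_i \le (8 + 4)\,\sigma_n^2$.

For the second bound, Jensen's inequality gives
\[
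\exp\big(\E\xi_i^2/4\big) \le \sum_{j=1}^s \E\exp(\xi_j^2/4) = \sqrt2\, s \le s^{3/2}.
\]
So $\E\xi_i^2 \le 6\log s$, and $\E D_i \le \sigma_n^2 \cdot 12\log s \cdot 5/r$. This proves \eqref{goal}. \qed

\medskip
\noindent{\bfseries A counterexample to \eqref{claimed}.}
For $s \ge 6$, take $m = n = s$ and
\[
A = \diag(1, 1, 1, 1, 1, 1/s, \dots, 1/s).
\]
Then $5 \le r(A) \le 6$ and $\tilde\kappa(A) \ge 5s^2$, so $\log s/\tilde\kappa(A) \to 0$ as $s \to \infty$. By Theorem~\ref{sharp}, the bound \eqref{claimed} with $k = 1$ would imply $c\log s \le 72$ for all $s \ge 6$, which is impossible.

Requiring $A$ to be tall with unit rows does not help. If $\sigma_1, \dots, \sigma_n$ are the diagonal entries above, take the $2^n \times n$ matrix whose rows are $(\pm\sigma_1, \dots, \pm\sigma_n)/\sqrt{r(A)}$ with all choices of signs. Its rows are unit vectors and its singular values are proportional to the $\sigma_l$. It therefore has the same stable rank and scaled condition number, and gives the same contradiction.

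\section{Conclusions}
Conditioning on the sketched residuals reduces the analysis of GSM to the first two moments of one Gaussian vector. The guaranteed acceleration over the randomized Kaczmarz rate is of order $\log s$ until $\log s$ reaches the stable rank, and then it saturates. With normalized sketched rows it continues until $\log s$ reaches $\tilde\kappa(A)$.

Our lower bound concerns one step from a worst case initial point and assumes $r(A) \ge 5$. This is enough to disprove \eqref{claimed} and to show that Theorem~\ref{main} is optimal, up to the constant, among bounds of the same form for such matrices. It does not determine the asymptotic rate of GSM as $k \to \infty$.

\end{document}
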